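# Beyond Consensus: Decentralized Multi-Task Learning with Total Communication Independent of the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Related tasks can pool their data through a shared representation, but over a network this pooling costs communication. We consider $T$ linear tasks, each with $n<d$ Gaussian samples, stored at $L$ nodes. The $d\times T$ feature matrix has rank $r$, condition number $\kappa$ and incoherence $\mu$. Kang and Moothedath made the communication *per iteration* independent of the target accuracy $\epsilon$. We give an algorithm that sends $O(\log d)$ matrices of size $d\times r$ per link *in total*, independently of $\epsilon$, $\kappa$ and the network. It needs $nT\gtrsim\kappa^2\mu^2(d+T)r\log(4r/\epsilon)$ samples, compared with their $\kappa^6\mu^2(d+T)r(\kappa^2r+\log(1/\epsilon))$. By reusing samples, the algorithm can also trade messages for data. For $T\le d$ and a broad range of parameters, we show that this trade-off is optimal up to a factor $\log 4r$ and the cost of initialization.

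## I. Introduction

In multi-task representation learning (MTRL), no task has enough data to be learned alone, but all task parameters lie in one low-dimensional subspace. When the tasks are stored at different nodes and there is no server, this subspace must be learned through messages between neighbors.

The strongest guarantee we know for this setting is Theorem 1 of Kang and Moothedath [1]. Their algorithm, Dif-AltGDmin, takes order $\kappa^2\log(1/\epsilon)$ gradient steps. Each step is followed by

$$T_{\rm con}\asymp \frac{\log(Lr\kappa)}{\log(1/\gamma)}$$

rounds of averaging, where $\gamma$ is the second largest eigenvalue modulus of the mixing matrix. Although $T_{\rm con}$ does not depend on $\epsilon$, the total number of messages does. Even with a server, AltGDmin uses order $\kappa^2\log(1/\epsilon)$ exchanges per node [2], [3]. This leads to our question: *must a more accurate representation cost more messages?*

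We show that it need not. Our contributions are the following.

- We introduce *Residual-Weighted Accumulation* (RWA). One $d\times r$ running sum travels through the network. Each task adds a rank-one term, weighted by the inverse of its current squared residual. Accuracy improves during the journey, and $\lceil\log 4r\rceil$ tours suffice for any placement of the tasks.
- We prove the recovery guarantees of [1, Theorem 1] with $O(\log d)$ matrices per link and fewer samples (Table I). The analysis includes the rounding of every message. A parallel schedule needs $O(D\log(d/\epsilon))$ rounds, where $D$ is the diameter.
- We give a trade-off between samples and messages, and a nearly matching lower bound.

**Table I.** Orders of complexity. Sample counts omit the common factor $\mu^2(d+T)r$. Every method also needs order $\log(dT)$ samples in each batch of each task. The RWA rows use one epoch.

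| Method | Samples $nT$ | Matrices per link, in total | Rounds |
|---|---|---|---|
| AltGDmin with a server [3], not counting initialization messages | $\kappa^8r+\kappa^4\log\frac1\epsilon$ | $\kappa^2\log\frac1\epsilon$ | $\kappa^2\log\frac1\epsilon$ |
| Dif-AltGDmin [1] | $\kappa^8r+\kappa^6\log\frac1\epsilon$ | $\ge\kappa^2T_{\rm con}\log\frac d\epsilon$ | $\ge\kappa^2T_{\rm con}\log\frac d\epsilon$ |
| **RWA, parallel** | $\kappa^2\log\frac{4r}\epsilon$ | $\log\frac d\epsilon$ | $D\log\frac d\epsilon$ |
| **RWA, relay** | $\kappa^2\log\frac{4r}\epsilon$ | $\log d$ | $D\log d+L\log 4r$ |

### A. Related Work

Alternating methods for centralized MTRL are analyzed in [2], [3], [5], [6]. The first decentralized guarantee is in [4], and [1] improves its communication. Sharp statistical rates for the shared subspace appear in [7], [8]. In particular, spectral estimation to constant accuracy with a sample size linear in $r$ is known. The recent first-order method of [9] is centralized. It assumes that each design matrix is nearly an isometry on $\mathbb R^d$, which requires $n\ge d$.

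Passing an estimate from node to node is the classical incremental strategy [10]. If all tasks are identical, one pass of the Kaczmarz method [11] already reaches accuracy $\epsilon$ with $O(d\log(1/\epsilon))$ samples. For higher rank, our running sum resembles recursive least squares trackers such as PETRELS [12]. Convergence results for GROUSE [13] use randomly drawn coefficient vectors. Here the vectors are deterministic and arrive in an arbitrary order.

We borrow several tools. Our potential is related to the elliptical potential lemma with fractional powers [14]. The initialization is a noisy power method [15]. Reusing randomness after a randomly shifted rounding is due to Saks and Zhou [16], and the same rounding is used in replicable learning [17].

The lower bound builds on work on regression with limited memory. Sharan, Sidford and Valiant [18] proved that $\Omega(d\log\log(1/\epsilon))$ streamed samples are needed, and [19], [20] improved this to $\Omega(d\log(1/\epsilon))$. From these works we take the idea of controlling a message through high moments of random projections, computed with replicas of the signal. We give a self-contained version in which a node may speak repeatedly about the same data.

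## II. Notations and Problem Formulation

**Notations.** Logarithms are in base 2. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathrm{orth}(Y)$ for the orthonormal QR factor of $Y$, $Y^\dagger$ for its pseudo-inverse, and $\mathrm{dist}(x,Y)$ for the distance from $x$ to its column span. For orthonormal $U_1,U_2\in\mathbb R^{d\times r}$,

$$\mathrm{SD}_2(U_1,U_2)=\|(I-U_1U_1^\top)U_2\|=\|U_1U_1^\top-U_2U_2^\top\|.$$

**Problem Setting.** We use the model of [1]. Task $t\in[T]$ has data $y_t=X_t\theta_t^\star$, where $X_t\in\mathbb R^{n\times d}$ and $n<d$. The matrix $\Theta^\star=[\theta_1^\star,\dots,\theta_T^\star]$ has rank $r$ and left singular vectors $U^\star$, and $\theta_t^\star=U^\star b_t^\star$. Its extreme nonzero singular values are $\sigma^\star_{\max}$ and $\sigma^\star_{\min}$, with ratio $\kappa$. Put $P_\perp=I-U^\star U^{\star\top}$.

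**Decentralized Setting.** The tasks are partitioned into nonempty sets $\mathcal S_1,\dots,\mathcal S_L$, one for each node of a graph $\mathcal G$ with diameter $D$. In one round, a node may send a $d\times r$ matrix to each neighbor.

**Learning Objective.** Node $g$ must estimate the span of $U^\star$ and the vectors $\theta_t^\star$ for $t\in\mathcal S_g$.

**Assumptions.** These are also those of [1].

*Assumption 1.* $\|b_t^\star\|^2\le\mu^2r\sigma_{\max}^{\star2}/T$ for every $t$.

*Assumption 2.* The entries of all the $X_t$ are independent standard Gaussians.

*Assumption 3.* $\mathcal G$ is undirected and connected.

Almost surely, $y_t=0$ only if $\theta_t^\star=0$. Such tasks output zero and are otherwise skipped. For the other tasks put $u_t=b_t^\star/\|b_t^\star\|$. With $\nu:=\kappa^2\mu^2r/T$, Assumption 1 reads $\max_t\|\theta_t^\star\|^2\le\nu\sigma_{\min}^{\star2}$. We use it only through its consequences

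$$\sum_t u_tu_t^\top\succeq\nu^{-1}I,\qquad \nu T\ge r.\tag{1}$$

Three difficulties must be overcome.

1. Condition (1) concerns the whole network. The tasks along a long path may span only a few directions, so the subspace distance need not fall there. We therefore track the error in every direction (Lemma 2).
2. Progress in different directions must add up for every order of the tasks. A fractional-power potential shows that it does (Lemma 3).
3. Reusing samples makes the iterates depend on the data. Randomized rounding removes this dependence with high probability.

## III. A New Algorithm for Decentralized MTRL

### A. Preliminaries

*1) Tree operations.* As in the initialization of [1], node 1 is distinguished. It builds a breadth-first spanning tree by flooding, which takes $O(D)$ rounds and $O(1)$ short messages per link. We use three operations.

- A *broadcast* sends a matrix down the tree in at most $D$ rounds.
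- A *sum* adds one matrix per node up the tree in at most $D$ rounds.
- A *tour* carries a matrix along a depth-first traversal from node 1 back to node 1. It takes $2(L-1)$ rounds and crosses each tree link twice.

Before sending a matrix, a node replaces it by its entrywise rounding to multiples of $1/(d^6L)$. The errors of any $2L$ roundings have total norm at most $d^{-5}$.

*2) Parameters.* Choose $\epsilon\in(0,1)$, a number of epochs $K\ge1$, and a schedule. Set

$$\ell=\begin{cases}\lceil2\log(4r/\epsilon)\rceil,&K=1,\\ \lceil\frac2K\log\frac1\epsilon+2\log(100d^4K)\rceil,&K\ge2,\end{cases}\qquad J=\begin{cases}\lceil\log4r\rceil,&\text{relay},\\ \ell,&\text{parallel}.\end{cases}\tag{2}$$

Split the data of each task into batches $(X_t^{(i)},y_t^{(i)})$, $i=0,\dots,2J+1$, each of size $m=\lfloor n/(2J+2)\rfloor$. Let $\delta_k=\epsilon^{k/K}/20$. Let $w=c_0m/(d+T)$, where $c_0\le1$ is the absolute constant in Proposition 2.

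*3) Weighted task estimates.* Given a prediction $\tilde\theta_t$, a batch $(X,y)$ of task $t$, and $\zeta\ge0$, define

$$s_t^2=\frac{\|y-X\tilde\theta_t\|^2+\zeta^2\|y\|^2}{m},\qquad z_t=\frac{\sqrt w}{s_t}\Big(\tilde\theta_t+\frac1mX^\top(y-X\tilde\theta_t)\Big).\tag{3}$$

The vector in parentheses is an unbiased estimate of $\theta_t^\star$, with noise proportional to the prediction error. Dividing by $s_t$ equalizes the noise across tasks. The floor $\zeta$ keeps the weights bounded.

> **Algorithm 1: Initialization**
>
> 1. Compute each $z_t$ by (3) from batch $0$, with $\tilde\theta_t=0$ and $\zeta=0$.
> 2. Node 1 broadcasts a standard Gaussian $\Omega\in\mathbb R^{d\times r}$. All nodes set $V=\mathrm{orth}(\Omega)$.
> 3. Repeat $\lceil\log d\rceil$ times: form $Y=\sum_tz_tz_t^\top V$ by a sum, broadcast it, and set $V=\mathrm{orth}(Y)$.
> 4. Output $V_0=V$.

### B. Proposed Algorithm: Residual-Weighted Accumulation (RWA)

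> **Algorithm 2: RWA**
>
> 1. Run Algorithm 1.
> 2. For epochs $k=1,\dots,K$, put $V=V_{k-1}$, $\delta=\delta_{k-1}$ and $\zeta=\delta2^{-\ell}/\sqrt T$.
>    - Node 1 sets $Y=V/\delta^2$.
>    - For sweeps $j=1,\dots,J$, node 1 halves $Y$, and then each task $t$ does the following:
>      - predict $\tilde\theta_t=\bar Y(X_t^{(2j-1)}\bar Y)^\dagger y_t^{(2j-1)}$, with $\bar Y$ given by the schedule;
>      - compute $z_t$ by (3) from batch $2j$;
>      - add $z_tz_t^\top V$ to $Y$.
>    - Node 1 rounds $Y$ and sets $U^{(k)}=\mathrm{orth}(Y)$.
>    - If $k<K$, node 1 draws $\upsilon_k$ uniformly from $[0,1)$ and broadcasts the integer matrix $\lfloor(2d/\delta_k)U^{(k)}U^{(k)\top}V_0+\upsilon_k\rfloor$. The shift and floor act entrywise. All nodes let $V_k$ be its QR factor.
> 3. Node 1 broadcasts $Y$. Node $g$ outputs $U_g=\mathrm{orth}(Y)$ and $\hat\theta_t=U_g(X_t^{(2J+1)}U_g)^\dagger y_t^{(2J+1)}$ for $t\in\mathcal S_g$.

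In the **relay schedule**, a sweep is a tour. Each node processes its tasks when first visited, and $\bar Y$ is the current value of $Y$.

In the **parallel schedule**, $\bar Y$ is the value of $Y$ just after halving. Node 1 broadcasts it and collects the new terms by a sum.

All epochs use the same batches. The algorithm needs no knowledge of $\kappa$, $\mu$ or $\sigma_{\max}^\star$.

## IV. Main Result and Discussion

### A. Main Result

**Theorem 1.** *Let Assumptions 1–3 hold. Run Algorithm 2 with either schedule, any $\epsilon\in(0,1)$ and any $K\ge1$. With $\ell$ and $J$ as in (2), assume that*

*a) $nT\ge C\kappa^2\mu^2(d+T)r\,\ell$;*

*b) $n\ge CJ\log(dTK)$.*

*For every placement of the tasks, the following hold with probability at least $1-1/d$.*

1. *$\|\hat\theta_t-\theta_t^\star\|\le1.4\,\epsilon\|\theta_t^\star\|$ for all $t$.*
2. *$\mathrm{SD}_2(U_g,U^\star)\le\epsilon$ for all $g$.*
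3. *Each tree link carries $2\lceil\log d\rceil+1+K(2J+1)$ matrices of size $d\times r$, with $O(\log(dTK/\epsilon))$ bits per entry. Other links carry none.*

*In particular, the relay schedule with $K=1$ sends $O(\log d)$ matrices per link, and it succeeds when*

$$nT\ge C\kappa^2\mu^2(d+T)r\log(4r/\epsilon),\qquad n\ge C\log(4r)\log(dT).$$

The next result shows that samples and messages cannot both be independent of $\epsilon$ under a natural bit budget. A *protocol* is a sequence of binary messages whose senders and lengths are fixed in advance. Each message, and each node's output, may depend on that node's data, on all earlier messages in the network, and on shared randomness. Computation is unrestricted.

Let $\mathcal C(\nu)$ be the class of rank-$r$ matrices with $\max_t\|\theta_t^\star\|^2\le\nu\sigma_{\min}^{\star2}$. Theorem 1 holds on this class with $\nu T$ in place of $\kappa^2\mu^2r$. Define

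$$\alpha=\frac{n}{\nu d}=\frac{nT}{\kappa^2\mu^2dr},\qquad \bar m=\min\Big(\frac{nT}L,\,d\Big).$$

**Theorem 2.** *Let Assumption 2 hold, and let every node hold $T/L$ tasks. Suppose that*

$$d\ge\max(C,2r,64n),\quad \nu\ge 6r/T,\quad 1\le\alpha\le L/C,\quad \epsilon\le c,\quad \bar m\ge\log(d/\epsilon).$$

*Consider a protocol that sends at most $Ld\bar m$ bits in total. If it attains conclusion 1 of Theorem 1 with probability at least $1/2$ on every member of $\mathcal C(\nu)$, then it sends at least*

$$c\,L\log(1/\epsilon)/\alpha$$

*messages. The same holds for conclusion 2.*

The budget allows one bit for every entry of the raw design matrices, up to $d^2$ bits per node. Some such restriction is necessary, since otherwise each node could send all its data in one message.

### B. Time, Communication and Sample Complexities

**Time complexity.** One task update costs $O(mdr)$ operations, so an epoch costs $O(nTdr)$. Including initialization, the network performs $O(KnTdr+Ldr^2\log d)$ operations.

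**Communication complexity.** Take $K=1$. The relay schedule sends $O(Ldr\log d)$ scalars in the whole network. Replacing the averaging in [1] by tree sums would remove $T_{\rm con}$, but would leave the factor $\kappa^2\log(1/\epsilon)$. The relay removes that factor as well. Only the word length depends on $\epsilon$, as it must when the output has accuracy $\epsilon$.

The relay is sequential and takes $O(D\log d+L\log4r)$ rounds. On large networks of small diameter, the parallel schedule can be faster, with $O(D\log(d/\epsilon))$ rounds. For a symmetric mixing matrix $W$, every entry of $W^i$ is positive once $\gamma^i<1/L$. Hence $D=O(T_{\rm con})$, and the parallel schedule improves the round bound of [1] by a factor of order at least $\kappa^2$.

**Sample complexity.** For $K=1$, condition a) replaces $\kappa^8r+\kappa^6\log(1/\epsilon)$ by $\kappa^2\log(4r/\epsilon)$. The analysis of [1] also requires order $\log(dT)$ samples in each of its order $\kappa^2\log(1/\epsilon)$ batches. This implies b) whenever $\epsilon\le1/(4r)$.

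*Remark 1 (Near-optimality).* Let $T\le d$, $\epsilon\le1/2$ and $\alpha\ge C\log(d\log(1/\epsilon))$. For the relay schedule, conditions a) and b) then hold with $K=\lceil C'\log(1/\epsilon)/\alpha\rceil$. For b), note that $n\ge\alpha r$. The number of matrix messages is

$$O\Big(L\log d+L\log(4r)\,\frac{\log(1/\epsilon)}{\alpha}\Big).$$

These messages fit the budget of Theorem 2 once $\bar m\ge Cr\log^2(d/\epsilon)$. Where both theorems apply, they therefore match up to the factor $\log4r$ and the term $L\log d$.

## V. Preliminaries

We use three standard facts [21].

- A standard Gaussian $m\times r$ matrix has smallest singular value at least $\sqrt m-\sqrt r-x$, except with probability $e^{-x^2/2}$.
- $\Pr(|\chi_m^2/m-1|\ge x)\le2e^{-mx^2/8}$ for $0<x<1$.
- A unit ball or sphere in $\mathbb R^k$ has an $x$-net of size at most $(1+2/x)^k$.

The first proposition is a standard least squares bound; compare [3, Lemma 4.1].

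**Proposition 1 (Least squares).** *Fix $Y\in\mathbb R^{d\times r}$ and $\theta\in\mathbb R^d$. Let $X\in\mathbb R^{m\times d}$ be standard Gaussian, with $m\ge Cr$. With probability at least $1-Ce^{-cm}$,*

$$\|Y(XY)^\dagger X\theta-\theta\|\le1.4\,\mathrm{dist}(\theta,Y).$$

*Proof.* Let $O$ be an orthonormal basis of the span of $Y$, and let $\theta_\perp=\theta-OO^\top\theta$. The error is the orthogonal sum $O(XO)^\dagger X\theta_\perp-\theta_\perp$. The vector $X\theta_\perp$ is independent of $XO$. With the stated probability, its projection onto the span of $XO$ has squared norm at most $m\|\theta_\perp\|^2/5$, and $\sigma_{\min}(XO)^2\ge m/4$. The squared error is then at most $1.8\|\theta_\perp\|^2$. ∎

**Proposition 2 (Noise in one sweep).** *Apply (3) once to each task, in some order. Suppose each batch is independent of the past, including its own prediction $\tilde\theta_t$. Put*

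$$e_t=\theta_t^\star-\tilde\theta_t,\qquad a_t=\sqrt w\,b_t^\star/s_t,\qquad \eta_t=z_t-U^\star a_t.$$

*If $c_0$ is small enough, then with probability at least $1-CTe^{-cm}$,*

$$\frac12\le\frac{s_t^2}{\|e_t\|^2+\zeta^2\|\theta_t^\star\|^2}\le\frac32\quad\text{for all }t,\qquad \big\|[\eta_t]_t\big\|^2\le\frac12.\tag{4}$$

*Proof.* Let $v_t=e_t/\|e_t\|$, or a fixed unit vector if $e_t=0$. For the batch $X$ of task $t$, put $\chi_t=\|Xv_t\|^2/m$. These variables are independent copies of $\chi_m^2/m$. With the stated probability, all the $\chi_t$ and all the ratios $\|y\|^2/(m\|\theta_t^\star\|^2)$ lie in $[1/2,3/2]$. This gives the first claim.

Next, $\eta_t=(\sqrt w\|e_t\|/s_t)\,\xi_t$, where

$$\xi_t=(X^\top X/m-I)v_t=(\chi_t-1)v_t+\sqrt{\chi_t/m}\;g_t.$$

Given the past and $\chi_t$, the vector $g_t$ has law $N(0,I-v_tv_t^\top)$. Multiply both terms by $\iota_t=\mathbf 1\{|\chi_t-1|\le1/2\}$. This changes nothing on the event above.

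The chi-square tail gives $\mathbb E\exp(\iota_tm(\chi_t-1)^2/16)\le3$. By Markov's inequality, the matrix of first terms has squared Frobenius norm at most $48(d+T)/m$, except with probability $e^{-(d+T)}$.

Let $\Xi$ be the matrix of second terms. For fixed unit vectors $x,x'$, the quantity $x^\top\Xi x'$ is a sum of conditionally centered Gaussian increments with variances at most $3x_t'^2/(2m)$. It is thus sub-Gaussian with variance proxy $3/(2m)$. A union bound over two $1/4$-nets gives $\|\Xi\|^2\le C(d+T)/m$, except with probability $e^{-(d+T)}$.

Since $\|e_t\|^2/s_t^2\le2$, we obtain $\|[\eta_t]_t\|^2\le Cw(d+T)/m=Cc_0\le1/2$. Finally, $e^{-(d+T)}\le e^{-m}$. ∎

## VI. Proof of Theorem 1

The proof has five steps. The three lemmas stated here are proved in Section VIII.

We have $J\le\ell$, $Jm\ge n/8$, $\nu T\ge r$ and $J\le n<d$. If the constant in a) and b) is large enough, it follows that

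$$\frac J\ell\,w\ge10^5\nu,\qquad \nu\le w\le1,\qquad m\ge Cr,\qquad d\ge64,\qquad CJTe^{-cm}\le\frac1{8dK}.\tag{5}$$

***Step 1. Initialization.***

**Lemma 1.** *With probability at least $1-1/(2d)$, we have $\mathrm{SD}_2(V_0,U^\star)\le1/20$, and every matrix sent in Algorithm 1 has norm at most $C(d^2+T)$.*

***Step 2. Two deterministic estimates.*** The first bounds the error of the running sum in each direction.

**Lemma 2 (Directional error).** *Let $V$ be orthonormal with $\mathrm{SD}_2(V,U^\star)\le1/20$. Suppose that*

$$Y=ZZ^\top V+R,\qquad Z=U^\star A+N,\qquad \|N\|\le1,\qquad\|R\|\le1,\tag{6}$$

*and that $H:=AA^\top\succeq100I$. Then $Y$ has rank $r$, and for all $b\in\mathbb R^r$,*

$$\mathrm{dist}(U^\star b,Y)^2\le16\,b^\top H^{-1}b.$$

The second measures the progress of one relay sweep, for any order of the tasks.

**Lemma 3 (Progress in one sweep).** *Let $u_1,\dots,u_{T'}$, with $T'\le T$, be unit vectors satisfying (1). Let $H_0\succ0$ and*

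$$H_t=H_{t-1}+\omega_tu_tu_t^\top,\qquad \omega_t\ge\frac{p}{\max(u_t^\top H_{t-1}^{-1}u_t,\ \zeta^2)}.$$

*Suppose $p,\beta,\nu\in(0,1]$, $\beta p\ge14\nu$ and $\tau\ge T\zeta^2>0$. Then*

$$\operatorname{tr}H_{T'}^{-\beta}\le\tfrac18\operatorname{tr}H_0^{-\beta}+2r\tau^\beta.$$

***Step 3. Error decay in one epoch.*** Run an epoch from a matrix $V$ that is independent of batches $1,\dots,2J$ and satisfies $\mathrm{SD}_2(V,U^\star)\le\delta\le1/20$. We show that, with probability at least $1-1/(8dK)$, its output $U$ satisfies

$$\mathrm{SD}_2(U,U^\star)\le6\,\delta\,2^{-\ell/2}.\tag{7}$$

Within the epoch, each batch is fresh when it is used. By (5), with the required probability, Proposition 1 holds for every prediction and (4) holds for every sweep. We work on this event.

The representation (6) holds throughout the epoch. At the start, take $Z=V/\delta$, $A=U^{\star\top}V/\delta$ and $N=P_\perp V/\delta$. Halving $Y$ divides these three matrices by $\sqrt2$. A task update appends the columns $z_t$, $a_t$ and $\eta_t$ to them. By (4) and induction over sweeps, $\|N\|^2\le\frac12+\frac12=1$. The matrix $R$ collects the rounding errors. It is also halved in each sweep, so $\|R\|\le2d^{-5}$.

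Let $h_j$ be the smallest eigenvalue of $H=AA^\top$ after sweep $j$. Initially $h_0\ge1/(2\delta^2)\ge200$. Suppose $h_{j-1}\ge200$. Then $H\succeq100I$ throughout sweep $j$. Let $\bar H$ correspond to the matrix $\bar Y$ used by task $t$. Proposition 1 and Lemma 2 give

$$\|e_t\|^2\le32\,\|b_t^\star\|^2\,u_t^\top\bar H^{-1}u_t.$$

The task adds $a_ta_t^\top=\omega_tu_tu_t^\top$ to $H$. By (4),

$$\omega_t=\frac{w\|b_t^\star\|^2}{s_t^2}\ge\frac{p}{\max(u_t^\top\bar H^{-1}u_t,\ \zeta^2)},\qquad p:=\frac w{50}.\tag{8}$$

In both schedules $\bar H\succeq(h_{j-1}/2)I$. Summing (8) and using (1) and (5),

$$h_j\ge\frac p\nu\min(h_{j-1}/2,\ \zeta^{-2})\ge\min(2h_{j-1},\ \zeta^{-2}).$$

Since $\zeta^{-2}\ge4^\ell/\delta^2$, induction gives $h_j\ge2^j/(2\delta^2)$ for all $j\le J$. In particular, (8) holds in every sweep. For the parallel schedule $J=\ell$, so

$$h_J\ge2^\ell/(2\delta^2).\tag{9}$$

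For the relay schedule, $\bar H$ is the current $H$, so Lemma 3 applies. Take $\beta=J/\ell$ and $\tau=2\delta^24^{-\ell}$. Let $\phi_j=\operatorname{tr}H^{-\beta}$ after sweep $j$. Halving $H$ multiplies this trace by at most 2, so

$$\phi_j\le\phi_{j-1}/4+2r\tau^\beta.$$

Now $\phi_0\le r(2\delta^2)^\beta$, $\tau^\beta=4^{-J}(2\delta^2)^\beta$ and $2^J\ge4r$. Therefore

$$h_J^{-\beta}\le\phi_J\le4r\,4^{-J}(2\delta^2)^\beta\le2^{-J}(2\delta^2)^\beta.$$

This is again (9). In both cases Lemma 2 gives $\mathrm{SD}_2(U,U^\star)\le4/\sqrt{h_J}$, which proves (7).

On the same event $\|a_t\|^2\le2/\zeta^2$. Thus $\|A\|^2\le\delta^{-2}+4T/\zeta^2$, and every matrix sent during the sweeps has norm at most $CT^24^\ell/\delta^2$.

***Step 4. Reusing the samples.*** Condition on a successful initialization. Define ideal starting points $V_0^\circ=V_0$ and

$$V_k^\circ=\mathrm{orth}\big\lfloor(2d/\delta_k)\,U^\star U^{\star\top}V_0+\upsilon_k\big\rfloor,\qquad1\le k<K.$$

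They are independent of batches $1,\dots,2J$. After multiplication by $\delta_k/(2d)$, the integer matrix differs from $U^\star U^{\star\top}V_0$ by at most $\delta_k/2$ in norm. The latter matrix has the span of $U^\star$ and smallest singular value at least $0.99$. Hence $\mathrm{SD}_2(V_k^\circ,U^\star)\le\delta_k$.

Let $U_k^\circ$ be the output of epoch $k$ started from $V_{k-1}^\circ$. By Step 3 and a union bound, except with probability $1/(8d)$,

$$\mathrm{SD}_2(U_k^\circ,U^\star)\le6\,\delta_{k-1}2^{-\ell/2}\qquad(1\le k\le K).\tag{10}$$

The matrix $U_k^\circ$ is independent of $\upsilon_k$. For real $x,x'$, we have $\Pr(\lfloor x+\upsilon_k\rfloor\ne\lfloor x'+\upsilon_k\rfloor)\le|x-x'|$. Consider the event that (10) holds at $k$ but $U_k^\circ$ and $U^\star$ produce different integer matrices. By (2), its probability is at most

$$dr\cdot\frac{2d}{\delta_k}\cdot6\delta_{k-1}2^{-\ell/2}\le12d^3\epsilon^{-1/K}2^{-\ell/2}\le\frac1{8dK}.$$

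Outside all these events, induction gives $U^{(k)}=U_k^\circ$ and $V_k=V_k^\circ$. Since $2^{-\ell/2}\le\epsilon^{1/K}$, the bound (10) at $k=K$ proves conclusion 2.

***Step 5. Task parameters and communication.*** Batch $2J+1$ is independent of $U_g$. Proposition 1 therefore gives conclusion 1, except with probability $1/(8d)$. The total failure probability is at most $1/(2d)+3/(8d)<1/d$.

Initialization sends $2\lceil\log d\rceil+1$ matrices over each tree link. Each sweep sends two, and each epoch is followed by one broadcast. On the success event, all entries are multiples of $1/(d^6L)$ of magnitude at most $(dTK/\epsilon)^C$. As $L\le T$, this proves conclusion 3. Clipping larger entries makes the message lengths fixed without affecting the success event. ∎

## VII. Proof of Theorem 2

Symbols introduced here, including $m$, are local to this section and Sections VIII-D and VIII-E.

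***Step 1. Reduction to one hidden vector.*** Let the protocol send $M$ messages. Call a node *quiet* if it sends at most $4M/L$ messages and at most $4d\bar m$ bits. At least $L/2$ nodes are quiet. Put

$$T_0=\lceil2/\nu\rceil,\qquad k=\min(T/L,\lfloor d/(64n)\rfloor),\qquad L_0=\lceil T_0/k\rceil,\qquad m=kn.$$

The hypotheses give $T_0\le3/\nu\le T/(2r)$, and so $T_0/k\le\max(L/2,384\alpha)=L/2$. They also give

$$\bar m/128\le m\le d/64,\qquad L_0m\le4\alpha d.$$

Let $d'=d-r$, and draw $\vartheta$ uniformly from $[0,1)^{d'}$. Write $\mathbf e_i$ for the standard basis vectors. At each of $L_0$ quiet nodes, give $k$ tasks the parameter

$$v=\mathbf e_r+(0_r,\vartheta/\sqrt{d'}).$$

For each $i<r$, give $T_0$ other tasks the parameter $\mathbf e_i$. There are enough tasks because $rT_0+k\le T$. Set the remaining parameters to zero. All squared column norms are at most 2 and $\sigma_{\min}^{\star2}\ge T_0$, so $\Theta^\star\in\mathcal C(\nu)$.

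Either conclusion lets a chosen node estimate $\vartheta$ within $C\epsilon\sqrt{d'}$. For conclusion 2, note that $U_gU_g^\top\mathbf e_r$ is within $\epsilon$ of $v/\|v\|^2$, and divide by the $r$-th coordinate. Let one chosen node announce its estimate on an $\epsilon$-grid of the cube. This takes one more message of at most $2d\bar m$ bits.

By averaging, we can fix the shared randomness, the data of all other tasks, and the first $r$ columns of the chosen designs, while keeping success probability at least $1/2$. Messages of unchosen nodes are now functions of earlier messages, so we drop them.

Since $d/2\le d'\le d$, we rename $d'$ as $d$. What remains is a deterministic protocol with the following properties.

- Node $g$ holds $(X_g,X_g\vartheta)$. The $X_g\in\mathbb R^{m\times d}$ are independent standard Gaussian matrices, and $m\le d/32$.
- There are $M'\le4ML_0/L+1$ messages, and each node sends at most $S=Cdm$ bits.
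- The transcript determines a ball of radius $C\epsilon\sqrt d$ that contains $\vartheta$ with probability at least $1/2$.

***Step 2. A potential that grows slowly.*** Let $\Pi_i$ be the first $i$ messages. Write $p_i$ for the posterior density of $\vartheta$ given $\Pi_i$, and also for the posterior measure. Let $Q_s(\vartheta)$ be the dyadic cube of side $2^{-s}$ that contains $\vartheta$. Define

$$\psi_i=\log p_i(\vartheta)-\max_{s\ge0}\log\big(2^{sd/2}p_i(Q_s(\vartheta))\big),\qquad\Psi_i=\mathbb E\psi_i.\tag{11}$$

Then $\Psi_0=0$.

**Lemma 4 (One message).** *With $\Gamma=2\log(2+2M'S/d)$, we have*

$$\Psi_{i+1}-\Psi_i\le C(m+S/d+\Gamma).$$

***Step 3. The final potential is large.*** Let $B\subseteq[0,1)^d$ be determined by the full transcript, and let $|B|$ be its volume. Bounding the maximum in (11) by a sum gives

$$\mathbb E\big[2^{-\psi_{M'}}\mathbf 1_B(\vartheta)\mid\Pi_{M'}\big]\le\sum_{s\ge0}2^{sd/2}\min(|B|,2^{-sd})\le4|B|^{1/2}.$$

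A ball of radius $x\sqrt d$ has volume at most $(5x)^d$. So the final ball meets the cube in a set $B$ of volume at most $v_0=(C\epsilon)^d<1$. Apply the last display to $B$ and to the whole cube:

$$\mathbb E\big[2^{-\psi_{M'}}v_0^{-\mathbf 1_B(\vartheta)/2}\big]\le8.$$

Jensen's inequality now gives $\Psi_{M'}\ge\frac d4\log\frac1{C\epsilon}-3$.

If $M'\le d\log(1/\epsilon)$, then $\Gamma\le Cm$, because $\bar m\ge\log(d/\epsilon)$. Lemma 4 then yields $M'm\ge cd\log(1/\epsilon)$. For larger $M'$ this inequality is immediate. On the other hand, $M'm\le C\alpha dM/L+d$. For $\epsilon$ below a small constant, we conclude that $M\ge cL\log(1/\epsilon)/\alpha$. ∎

## VIII. Proof of Lemmas

### A. Proof of Lemma 1

Apply Proposition 2 with $e_t=\theta_t^\star$ and $\zeta=0$. Except with probability $1/(8d)$, the matrix $Z=[z_t]_t$ equals $U^\star A+N$, where

$$\|N\|\le1,\qquad\|A\|^2\le2T,\qquad AA^\top\succeq\frac{2w}{3\nu}I\succeq101^2I.$$

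Hence $\sigma_r(Z)\ge100$ and $\sigma_{r+1}(Z)\le1$. The top $r$ left singular vectors $\hat U$ satisfy $\|P_\perp\hat U\|\le\|P_\perp Z\|/\sigma_r(Z)\le1/100$.

Before rounding, $\hat U^\top\Omega$ is an $r\times r$ standard Gaussian matrix. If its smallest singular value is at most $x$, then some column lies within $\sqrt r\,x$ of the span of the others. This has probability at most $r^{3/2}x$. Take $x=d^{-3}$. Markov's inequality also gives $\Pr(\|\Omega\|_F>d^{7/4})\le d^{-3/2}$. Thus, except with probability $2d^{-3/2}\le1/(4d)$, the first $V$ satisfies

$$\sigma_{\min}(\hat U^\top V)\ge\frac{d^{-3}-d^{-5}}{d^{7/4}+1}\ge d^{-5}.$$

Let $\varphi$ be the largest principal angle between $V$ and $\hat U$, and suppose $\cos\varphi\ge d^{-5}$. The next matrix is $Y=ZZ^\top V+R$ with $\|R\|\le d^{-5}$. Therefore

$$\|(I-\hat U\hat U^\top)Y\|\le2,\qquad\sigma_{\min}(\hat U^\top Y)\ge10^4\cos\varphi-d^{-5}\ge5000\cos\varphi.$$

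The new angle satisfies $\tan\varphi'\le(1+\tan\varphi)/2500$, so the condition $\cos\varphi\ge d^{-5}$ persists. After $\lceil\log d\rceil$ steps, $\tan\varphi\le d^{5}d^{-11}+1/2499<1/100$. The triangle inequality gives the distance bound. Every partial sum has norm at most $\|Z\|^2+1\le CT$. ∎

### B. Proof of Lemma 2

Put $G=U^{\star\top}V$, so that $\|G^{-1}\|\le2$. Define

$$O=A^\top H^{-1/2},\qquad F=N^\top VG^{-1}H^{-1/2}.$$

Then $O^\top O=I$, $A=H^{1/2}O^\top$ and $\|F\|\le1/5$. Also $Z^\top VG^{-1}H^{-1/2}=O+F$. Hence

$$YG^{-1}H^{-1/2}=U^\star H^{1/2}(I+O^\top F)+E,\qquad E=N(O+F)+RG^{-1}H^{-1/2},$$

and $\|E\|\le2$. Apply this identity to $x=(I+O^\top F)^{-1}H^{-1/2}b$. It shows that $U^\star b+Ex$ lies in the span of $Y$. Since $\|Ex\|\le4\|H^{-1/2}b\|$, the distance bound follows.

For $b\ne0$ this bound is less than $\|b\|$. So no nonzero vector in the span of $U^\star$ is orthogonal to the span of $Y$, and $Y$ has rank $r$. ∎

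### C. Proof of Lemma 3

Write $\phi(H)=\operatorname{tr}H^{-\beta}$ and $H_+=H_{T'}$. The function $\phi$ is convex, with gradient $-\beta H^{-1-\beta}$. For $0<\beta\le1$, the Löwner–Heinz inequality says that $0\prec H\preceq H'$ implies $H^{-\beta}\succeq H'^{-\beta}$ [22].

Let $G$ be the positive part of $H_+^{-\beta}-\tau^\beta I$. Comparing eigenvalues gives

$$G\preceq H_+^{-\beta},\qquad G\preceq\tau^{\beta-1}H_+^{-1},\qquad\operatorname{tr}G\ge\phi(H_+)-r\tau^\beta.$$

We claim that, for every $t$,

$$\phi(H_{t-1})-\phi(H_t)\ge\frac{\beta p}2\Big(u_t^\top Gu_t-\frac{\tau^\beta}T\Big).\tag{12}$$

First suppose $u_t^\top H_{t-1}^{-1}u_t<\zeta^2$. Then $u_t^\top Gu_t\le\tau^{\beta-1}\zeta^2\le\tau^\beta/T$. The right side of (12) is nonpositive and the left side is nonnegative.

Otherwise $x:=\omega_tu_t^\top H_{t-1}^{-1}u_t\ge p$. We have

$$\phi(H_{t-1})-\phi(H_t)\ge\beta\omega_t\,u_t^\top H_t^{-1-\beta}u_t\ge\beta\,\big(\omega_tu_t^\top H_t^{-1}u_t\big)\big(u_t^\top H_t^{-\beta}u_t\big).$$

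The first inequality is convexity. The second is Chebyshev's sum inequality for two decreasing functions of the eigenvalues, weighted by the squared coordinates of $u_t$ in an eigenbasis. By the Sherman–Morrison formula, the first bracket equals $x/(1+x)\ge p/2$. By Löwner–Heinz, the second is at least $u_t^\top Gu_t$. This proves (12).

Sum (12) over $t$, and use (1) and $\nu\le1$:

$$\phi(H_0)-\phi(H_+)\ge\frac{\beta p}{2\nu}\big(\phi(H_+)-2r\tau^\beta\big).$$

If the last bracket is negative, the lemma already holds. Otherwise, use $\beta p/(2\nu)\ge7$ and rearrange. ∎

### D. A Projection Inequality

Let $q=\lfloor d/8\rfloor\ge4$ and $1\le m\le d/32$. Let $X\in\mathbb R^{m\times d}$ be standard Gaussian. Let $\mathcal R$ be the law of $(X,\xi)$, where $\xi\sim N(0,I_m)$ is independent of $X$.

**Lemma 5.** *Let $\lambda$ be a probability measure on $[0,1)^d$ that gives mass at most $F2^{-id/2}$ to every dyadic cube of side $2^{-i}$, for all $i\ge0$. For a measurable set $A$, put*

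$$\tilde f(x)=\mathbb E_X\big[\mathbf 1_A(X,Xx/\sqrt d)\,e^{-\|Xx\|^2/(2d)}\big].$$

*Then $\|\tilde f\|_{L^2(\lambda)}\le C^m\sqrt F\,\mathcal R(A)^{1-1/q}$.*

*Proof.* Take $h\ge0$ with $\|h\|_{L^2(\lambda)}=1$, and define the measure $\omega=h\lambda/\sqrt F$. By duality, it suffices to show $\int\tilde f\,d\omega\le C^m\mathcal R(A)^{1-1/q}$. By Cauchy–Schwarz, $\omega$ gives mass at most $2^{-id/4}$ to each dyadic cube of side $2^{-i}$. In particular, its total mass is at most 1.

*Mass near a subspace.* Let $W$ be an affine subspace of dimension at most $q$, and let $\varrho=2^{-i}\sqrt d$. The projection of the unit cube onto $W$ is covered by $2^{(i+1)q}$ balls of radius $\varrho$. A cube of side $2^{-i}$ that comes within $\varrho$ of $W$ lies in one of the concentric balls of radius $3\varrho$. By volume, each of these contains at most $15^d$ such cubes. Thus, for $i\ge80$,

$$\omega\{x:\mathrm{dist}(x,W)\le2^{-i}\sqrt d\}\le2^{5d-id/8}\le2^{-2im}.$$

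Summing over dyadic ranges of the distance gives

$$\int\big(\mathrm{dist}(x,W)/\sqrt d\big)^{-m}\,d\omega(x)\le C^m.\tag{13}$$

*The projected density.* Let $k_\eta$ be the density of $N(0,\eta I_m)$, and put $\rho_{X,\eta}(y)=\int k_\eta(y-Xx/\sqrt d)\,d\omega(x)$. With $y_j=Xx_j/\sqrt d$,

$$\int\rho_{X,\eta}^q\,dy=\int\Big(\int\prod_{j=1}^qk_\eta(y-y_j)\,dy\Big)\,d\omega^{\otimes q}(x_1,\dots,x_q).$$

As a function of $(y_j-y_1)_{j\ge2}$, the inner integral is a probability density. Its expectation over $X$ is therefore at most the supremum of the density of that Gaussian vector. By the Gram determinant formula, this supremum is at most

$$\prod_{j=2}^q\big(\mathrm{dist}(x_j,\mathrm{aff}(x_1,\dots,x_{j-1}))/\sqrt d\big)^{-m}.$$

Integrating $x_q,\dots,x_2$ in turn with (13) gives $\mathbb E_X\int\rho_{X,\eta}^q\,dy\le C^{mq}$. Let $\eta\to0$. By weak compactness in $L^q$, the joint measure of $(X,Xx/\sqrt d)$ has a density $\rho_X(y)$, relative to Gaussian times Lebesgue measure, that obeys the same bound.

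Finally, Hölder's inequality gives

$$\int\tilde f\,d\omega=(2\pi)^{m/2}\,\mathbb E_{\mathcal R}[\mathbf 1_A\,\rho_X(\xi)]\le C^m\mathcal R(A)^{1-1/q},$$

where we used that the density of $\xi$ is at most 1. ∎

### E. Proof of Lemma 4

Write $\Pi,p$ for the transcript and posterior before the message, and $\Pi',p'$ for those after it. Let $g$ be the sender.

*1) Choosing a scale.* For a transcript $\pi$, the posterior density is at most $1/\Pr(\Pi=\pi)$. The term $s=0$ of the maximum in (11) equals zero. Hence the maximum is attained, and its smallest maximizer $\hat s$ is at most $(2/d)\log(1/\Pr(\Pi=\pi))$. The entropy of $\Pi$ is at most $M'S$, so $\mathbb E\hat s\le2M'S/d$. The same density bound shows that $\Psi_i$ is finite.

We will use the following fact three times. If $W_s\ge0$ and $\mathbb EW_s\le1$ for each fixed $s\ge0$, then

$$\mathbb E\log W_{\hat s}\le\Gamma.\tag{14}$$

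Indeed, $\mathbb E[W_{\hat s}/((\hat s+1)(\hat s+2))]\le1$, and Jensen's inequality applied twice gives (14).

Put $Q=Q_{\hat s}(\vartheta)$. Given $\Pi$, let $E\subseteq Q$ be the set of points that select the cube $Q$, and put $F=p(Q)/p(E)$. The conditional law of $\vartheta$ given $(\Pi,Q)$ is $\lambda=p(\cdot\mid E)$.

Let $Q'$ be a dyadic subcube of $Q$ of relative side $2^{-j}$. If $Q'$ meets $E$, maximality gives $p(Q')\le2^{-jd/2}p(Q)$. Thus $\lambda(Q')\le F2^{-jd/2}$ for every such subcube. After $Q$ is rescaled to the unit cube, $\lambda$ satisfies the hypothesis of Lemma 5.

Summing over the cubes of side $2^{-s}$ shows that $\mathbb E[F\mathbf 1\{\hat s=s\}]\le1$. By (14), $\mathbb E\log F\le\Gamma$.

Now evaluate the maximum in $\psi_{i+1}$ at $\hat s$, and use $p'(Q)\ge p'(E)$:

$$\psi_{i+1}-\psi_i\le\log\frac{p'(\vartheta)/p'(E)}{p(\vartheta)/p(E)}+\log F.$$

The first term has expectation $\mathcal I:=I(\vartheta;\Pi'\mid\Pi,Q)$, a conditional mutual information that is at most $S$. Therefore

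$$\Psi_{i+1}-\Psi_i\le\mathcal I+\Gamma.\tag{15}$$

*2) Accounting for the sender's earlier messages.* A transcript $\pi$ occurs exactly when the input of every node $h$ lies in a certain set $A_h(\pi)$. Put $f_A(x)=\Pr_X((X,Xx)\in A)$. Then

$$\Pr(\pi\mid\vartheta)=\prod_hf_{A_h(\pi)}(\vartheta).$$

Let $A=A_g(\Pi)$ and $A'=A_g(\Pi')$. It follows that $\Pr(\Pi'\mid\Pi,\vartheta)=f_{A'}(\vartheta)/f_A(\vartheta)$.

For a cube $Q$ with side $2^{-s}$ and lower corner $x_Q$, define the normalized response $\bar y=2^s(y-Xx_Q)/\sqrt d$. Let $\mathcal R_Q$ be the law of $(X,y)$ under which $(X,\bar y)\sim\mathcal R$. The law of the actual input is absolutely continuous with respect to each $\mathcal R_Q$, so $\mathcal R_Q(A')>0$ almost surely.

Given $(\Pi,Q)$, the ratio $\mathcal R_Q(A')/\mathcal R_Q(A)$ is a probability distribution on the next message. Nonnegativity of relative entropy gives

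$$\mathcal I\le\Lambda+\mathbb E\log\frac{\mathcal R_Q(A)}{f_A(\vartheta)},\qquad\Lambda:=\mathbb E\log\frac{f_{A'}(\vartheta)}{\mathcal R_Q(A')}.$$

For fixed $s$,

$$\mathbb E\Big[\frac{\mathcal R_{Q_s(\vartheta)}(A)}{f_A(\vartheta)}\,\Big|\,\vartheta\Big]\le\sum_\pi\mathcal R_{Q_s(\vartheta)}(A_g(\pi))\prod_{h\ne g}f_{A_h(\pi)}(\vartheta)=1.$$

The sum equals 1 because it is the total probability of all transcripts when node $g$ draws its input from the reference law. By (14),

$$\mathcal I\le\Lambda+\Gamma.\tag{16}$$

*3) Bounding $\Lambda$.* Put $\tilde f(x)=\mathbb E_X[\mathbf 1_{A'}(X,Xx)e^{-\|\bar y\|^2/2}]$, where $\bar y$ is formed from $y=Xx$ and $Q$. Evaluating all functions at $\vartheta$, we have the identity

$$\Big(1-\frac1q\Big)\log\frac{f_{A'}}{\mathcal R_Q(A')}=\log\frac{f_{A'}}{\tilde f}+\log\frac{\tilde f}{\mathcal R_Q(A')^{1-1/q}}+\frac1q\log\frac1{f_{A'}}.\tag{17}$$

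We bound the expectations of the three terms.

For the first term, $\tilde f/f_{A'}=\mathbb E[e^{-\|\bar y\|^2/2}\mid\vartheta,\Pi']$, with $\bar y$ formed from the actual data of node $g$. For fixed $s$ and $\vartheta$, the response normalized by $Q_s(\vartheta)$ is centered Gaussian with covariance at most $I$. So $W_s=2^{-m/2}e^{\|\bar y\|^2/4}$ has mean at most 1. Jensen's inequality and (14) bound the first expectation by $m+2\Gamma$.

For the second term, we use the Donsker–Varadhan inequality

$$\mathbb E_{\lambda'}\log h\le D(\lambda'\|\lambda)+\log\mathbb E_\lambda h,$$

where $D(\cdot\|\cdot)$ is relative entropy. Given $(\Pi',Q)$, apply it with $\lambda'=p'(\cdot\mid E)$ and $h=\tilde f^2$. Since $\mathbb ED(\lambda'\|\lambda)=\mathcal I$, Lemma 5 bounds the second expectation by $\mathcal I/2+Cm+\Gamma/2$.

For the third term, fix the inputs of all nodes except $g$. A transcript consistent with them is determined by the bits that $g$ sends, so there are at most $2^S$ such transcripts. Hence

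$$\mathbb E[1/f_{A'}(\vartheta)\mid\vartheta]\le\sum_{\pi'}\prod_{h\ne g}f_{A_h(\pi')}(\vartheta)\le2^S.$$

By Jensen's inequality, the third expectation is at most $S/q$.

Since $q\ge4$, equations (16) and (17) give $\mathcal I\le\frac23\mathcal I+C(m+S/d+\Gamma)$. As $\mathcal I$ is finite, we may rearrange. Substituting the result into (15) proves the lemma. ∎

## IX. Conclusion

Under the assumptions of [1], a network can learn a shared low-rank representation by sending $O(\log d)$ matrices over each link of a spanning tree, and it needs fewer samples than [1] requires. With still fewer samples, reuse of the data gives a trade-off that nearly matches our lower bound. We have not determined whether the factor $\log4r$ or the initialization cost $\log d$ can be removed. It also remains open to combine the message count of the relay with the round count of the parallel schedule, and to allow links that fail or change over time.
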